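\documentclass{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newcommand{\Sset}{\mathbb{S}}
\newcommand{\esp}{\mathbb{E}}
\newcommand{\nlaw}{\mathcal{N}}
\newcommand{\lcb}{\operatorname{lcb}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}

\title{The Regret of Ordinal Bayesian Optimisation:\\ A Correction with a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ordinal Bayesian optimisation relocates its past observations at every iteration. Its main theorem states that if each point moves by $O(1/n)$ at iteration $n$, the regret bound of GP-UCB survives with a logarithm added to the information gain. We cannot prove this theorem as stated, because it is false: we give counterexamples to the stated constants and to the rate. We give instead a short proof of two corrected versions. If the $O(1/n)$ limit applies to the sum of the displacements, the stated inequality holds with one constant rescaled. Under the original hypothesis, the regret is sublinear whenever the stated bound is, but for polylogarithmic information gain the worst-case exponent of the horizon is $2/3$ rather than $1/2$.
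\end{abstract}

\section{Introduction}
We consider the problem
\[
\min_{s\in\Sset} f(s),\qquad \Sset=[0,1]^d,
\]
where $f$ is a Gaussian process (GP) observed with noise, and the recorded locations of past observations may change between iterations.

This situation arises when Bayesian optimisation is combined with a warping of the inputs that is learned online. For their ordinal warping, \citet[Theorem~1]{pva} state that a lower confidence bound policy has cumulative regret
\begin{equation}\label{eq:claim}
R_N\le\sqrt{4N\beta_N\big(C_1\gamma_N+C_2\log(N+1)\big)}+\frac{\pi^2}{6},
\qquad C_1=\frac{2}{\log(1+\sigma^{-2})},\quad C_2=\frac{Cd}{\log(1+\sigma^{-2})},
\end{equation}
provided that no point moves by more than $Cd/n$ at iteration $n$. Here $\beta_N$ is the exploration parameter, $\gamma_N$ the maximum information gain and $\sigma^2$ the noise variance.

Their argument compares kernel matrices before and after a move, and two steps of this comparison (in their Appendix~A.2) are invalid. First, a displacement $\Delta$ is said to change the matrix entries by a factor of at most $\exp(\Delta^2)$, whereas the change is in general of first order in $\Delta$. Second, a bound on ratios of entries is used to bound a ratio of determinants.

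In this work, we replace the matrix comparison by a calculation in one variable. With the other points held fixed, a point contributes $\frac12\log(1+t^2/\sigma^2)$ to the information gain, where $t$ is its posterior standard deviation given the others. Being a distance to a subspace, $t$ is a Lipschitz function of the point, and so the information gain is Lipschitz too. This gives \eqref{eq:claim}, with $C_2$ rescaled, when the \emph{total} displacement at iteration $n$ is at most $Cd/n$. It also gives a slower rate under the original hypothesis (Theorem~\ref{thm:upper}). Both results fall short of the original statement, and Theorem~\ref{thm:lower} shows that they must.

Several ingredients come from earlier work. The confidence argument and the link between variances and information gain are due to \citet{srinivas}, whose Lemma~7.4 also states, without an explicit constant, that the information gain is Lipschitz in each point. Telescoping with one error term per relocation is the idea of \citet{pva}. Splitting time into blocks for the analysis alone follows \citet{bogunovic}, who study a changing objective. Related settings are treated by \citet{oliveira}, where query locations are noisy, and by \citet{fliwbo}, where the warping is selected from a finite library. We know of no other proof of \eqref{eq:claim} and of no earlier correction. The proofs of our two theorems invoke no result from these papers.

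\section{Model}\label{sec:model}
\subsection{Definitions and main hypotheses}

\paragraph{Latent GP}
Let $f$ be a centred GP on $\Sset$ with $C^1$ sample paths and a stationary kernel $k$ with $k(s,s)=1$.

\begin{assumption}\label{ass:smooth}
There are $c_1,c_2>0$ such that $\Pr[\sup_{\Sset}|\partial_i f|>L]\le c_1e^{-L^2/c_2^2}$ for all $L>0$ and $1\le i\le d$.
\end{assumption}

Integrating the tail gives $\esp\sup|\partial_i f|^2\le c_1c_2^2$. Hence $k$ is $C^1$, by dominated convergence, and
\begin{equation}\label{eq:kappa}
\|f(s)-f(s')\|_{L^2}\le\kappa\|s-s'\|
\end{equation}
holds with $\kappa=c_2\sqrt{dc_1}$, where $\|\cdot\|$ is the Euclidean norm. Any $\kappa$ satisfying \eqref{eq:kappa} may be used below. For the squared exponential kernel with unit lengthscale, one can take $\kappa=1$.

\paragraph{Variance and information gain}
Let $S=(s_1,\dots,s_r)$ be a list of points of $\Sset$, with kernel matrix $K_S$. Let $\epsilon_1,\epsilon_2,\dots$ be $\nlaw(0,\sigma^2)$ variables, independent of each other and of $f$. The posterior standard deviation and the information gain are
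\[
\sigma_S(x)=\operatorname{dist}_{L^2}\big(f(x),\ \operatorname{span}\{f(s_j)+\epsilon_j: j\le r\}\big),
\qquad I(S)=\tfrac12\log\det(\mathbb{I}+\sigma^{-2}K_S).
\]
By the first formula, $\sigma_S(x)$ is at most $1$, is $\kappa$-Lipschitz in $x$, and can only decrease when points are added to $S$. The quantity $I(S)$ does not depend on the order of $S$, and taking a Schur complement gives
\begin{equation}\label{eq:chain}
I(S,x)=I(S)+\psi(\sigma_S(x)),\qquad \psi(t)=\tfrac12\log(1+t^2/\sigma^2).
\end{equation}
We write $\gamma_m$ for the maximum of $I$ over lists of at most $m$ points.

\paragraph{Moving observations}
Before iteration $n$, the model holds locations $S_{n-1}=(s_j^{(n-1)})_{j<n}$, a continuous mean $\mu_{n-1}$ and the standard deviation $\sigma_{n-1}=\sigma_{S_{n-1}}$. A query $x_n=s_n^{(n-1)}\in\Sset$ is chosen. The warping step then moves each $s_j^{(n-1)}$, $j\le n$, to some $s_j^{(n)}\in\Sset$. The analysis of \citet[Appendix~A.1]{pva} treats the current model as the exact posterior, and we make this explicit.

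\begin{assumption}\label{ass:post}
Given the information that determines $S_{n-1}$, $\mu_{n-1}$ and $x_n$, each $f(s)$ has law $\nlaw(\mu_{n-1}(s),\sigma_{n-1}^2(s))$.
\end{assumption}

\subsection{Lower confidence bound}
Fix $\delta\in(0,1)$. As in the original analysis, $x_n$ minimises $\lcb_n=\mu_{n-1}-\beta_n^{1/2}\sigma_{n-1}$ over $\Sset$, where
\[
\beta_n=2\log\frac{2\pi^2n^2}{3\delta}+4d\log(un),\qquad u=dc_2\sqrt{\log(2dc_1/\delta)}.
\]
We take $c_1,c_2$ large enough that $u\ge1$. Some such convention is needed, since $\beta_n$ could otherwise be negative.

\section{Analysis}\label{sec:analysis}
Let $s^*$ minimise $f$. The cumulative regret and the cumulative variance are
\[
R_N=\sum_{n=1}^N\big(f(x_n)-f(s^*)\big),\qquad V_N=\sum_{n=1}^N\sigma_{n-1}^2(x_n).
\]
We use two lemmas. The first is the standard bound on instantaneous regret. The second controls the effect of a relocation.

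\begin{lemma}\label{lem:inst}
With probability at least $1-\delta$, for all $n\ge1$,
\[
f(x_n)-f(s^*)\le2\beta_n^{1/2}\sigma_{n-1}(x_n)+n^{-2}.
\]
\end{lemma}
\noindent The proof is in Appendix~A.1.

\begin{lemma}\label{lem:lip}
For two lists $S,S'$ of the same length $r\le m$,
\begin{align}
|I(S)-I(S')|&\le\frac{\kappa}{2\sigma}\sum_j\|s_j-s'_j\|,\label{eq:lipsum}\\
|I(S)-I(S')|&\le\frac{\kappa}{\sigma}\sqrt{2m\gamma_m}\,\max_j\|s_j-s'_j\|.\label{eq:lipmax}
\end{align}
\end{lemma}
\noindent The proof is in Appendix~A.2.

\medskip
The two estimates correspond to two constraints on the warping step, imposed for $1<n\le N$:
\begin{align}
\sum_{j\le n}\|s_j^{(n)}-s_j^{(n-1)}\|&\le Cd/n,\label{eq:sum}\\
\max_{j\le n}\|s_j^{(n)}-s_j^{(n-1)}\|&\le Cd/n.\label{eq:max}
\end{align}
The original hypothesis is \eqref{eq:max}. One way to enforce \eqref{eq:sum} is to limit each displacement to $Cd/n^2$.

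\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{ass:smooth} and~\ref{ass:post}, with probability at least $1-\delta$, the following hold for every $N$.
\begin{enumerate}
\item[(i)] If \eqref{eq:sum} holds, then
\[
R_N\le\sqrt{4N\beta_N\Big(C_1\gamma_N+\frac{\kappa}{\sigma}C_2\log N\Big)}+\frac{\pi^2}{6}.
\]
\item[(ii)] If \eqref{eq:max} holds, then for every integer $m\ge1$,
\[
R_N\le\sqrt{4N\beta_N\Big(C_1\lceil N/m\rceil\gamma_m+\frac{\kappa}{\sigma}C_2\sqrt{8m\gamma_m}\,\log N\Big)}+\frac{\pi^2}{6}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
As $\beta_n$ increases, Lemma~\ref{lem:inst} and the Cauchy--Schwarz inequality give $R_N\le\sqrt{4N\beta_NV_N}+\pi^2/6$. It remains to bound $V_N$.

Split $1,\dots,N$ into $\lceil N/m\rceil$ consecutive blocks of length at most $m$. For $n$ in the block starting at $\ell+1$, let $T_n=(s_j^{(n)})_{\ell<j\le n}$, with $T_\ell$ empty. Concavity of the logarithm gives $t^2\le C_1\psi(t)$ on $[0,1]$. Since $T_{n-1}$ is part of $S_{n-1}$, \eqref{eq:chain} yields
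\[
C_1^{-1}\sigma_{n-1}^2(x_n)\le\psi(\sigma_{T_{n-1}}(x_n))=I(T_n)-I(T_{n-1})+D_n,
\qquad D_n=I(T_{n-1},x_n)-I(T_n).
\]
Here $D_n$ is the information gain lost in the $n$th relocation, and $D_1=0$ because $k(s,s)=1$. Telescoping in each block,
\[
V_N\le C_1\Big(\lceil N/m\rceil\gamma_m+\sum_{n=2}^ND_n\Big).
\]
For (i), take $m=N$ and use $D_n\le\kappa Cd/(2\sigma n)$, from \eqref{eq:lipsum}. For (ii), use $D_n\le\kappa Cd\sqrt{2m\gamma_m}/(\sigma n)$, from \eqref{eq:lipmax}. Conclude with $\sum_{n=2}^N1/n\le\log N$ and $C_1Cd=2C_2$.
\end{proof}

Part (i) gives \eqref{eq:claim} with $C_2$ multiplied by $\kappa/\sigma$. In part (ii), the choice $m=\lceil N^{2/3}\rceil$ gives
\[
\Big(\frac{R_N}{N}\Big)^2=O\Big(\frac{\gamma_m\log m+\sqrt{\gamma_m}\log^2m}{m}\Big).
\]
Thus $R_N=o(N)$ whenever $\gamma_m\log m=o(m)$, which is exactly the condition for the right side of \eqref{eq:claim} to be sublinear. The no-regret conclusion of \citet{pva} therefore holds under their own hypotheses. When $\gamma_m$ is polylogarithmic, the bound is $N^{2/3}$ up to logarithms.

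\section{Counterexamples}\label{sec:counter}
This section is not needed for Theorem~\ref{thm:upper}. It shows why the original statement had to be changed.

\paragraph{Cumulative variance}
Lemma~2 of \citet{pva} derives $V_N=O(\gamma_N+\log N)$ from \eqref{eq:max}, without using the acquisition rule. This implication fails already for $d=\sigma=C=1$ and $k(s,s')=e^{-(s-s')^2/2}$, where $\gamma_N=O(\log^2N)$ \citep[Theorem~5]{srinivas}. Put every query at $h=N^{-1/3}$, and let every point move towards $0$ by $1/N$ per iteration until it arrives. At any time, at most $hN$ stored points $s_j$ are nonzero. Let $g(s)=\esp[f(s)f'(0)]=se^{-s^2/2}$. The variable $Y=f'(0)-\sum_jg(s_j)\epsilon_j$ is orthogonal to every $f(s_j)+\epsilon_j$, and $\esp Y^2\le1+Nh^3=2$. Hence $\sigma_{n-1}^2(h)\ge g(h)^2/2$, and $V_N\ge N^{1/3}/(2e)$.

\paragraph{Regret}
The regret bound itself also fails, with an exact posterior and with queries chosen by the lower confidence bound. We break ties in favour of the smallest minimiser.

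\begin{theorem}\label{thm:lower}
Let $d=\sigma=1$ and $C=4$, and fix $\delta\le1/20$. For every sufficiently large $N$ and each kernel below, Assumption~\ref{ass:smooth} holds, and there is a relocation rule satisfying \eqref{eq:max} and Assumption~\ref{ass:post} under which the given lower bound holds with probability greater than $1/20$.
\begin{enumerate}
\item[(a)] For $k(s,s')=\cos(2\pi N(s-s'))$, with $c_1=1$ and $c_2=2\sqrt2\pi N$: $R_N\ge0.4N$. Here only the newest point moves, so \eqref{eq:sum} holds too.
\item[(b)] For $k(s,s')=1-a^2+a^2\cos((s-s')/a)$, where $a=(400N)^{-1/3}$, with $c_1=\kappa=1$ and $c_2=\sqrt2$: $R_N\ge N^{2/3}/20$.
\item[(c)] For $k(s,s')=\cos(s-s')$, with $c_1=\kappa=1$ and $c_2=\sqrt2$: $R_N\ge N^{3/5}/\log^3N$.
\end{enumerate}
\end{theorem}
\noindent The proof is in Appendix~A.3.

\medskip
These kernels have rank at most three, so $\gamma_N\le\frac32\log(1+N)$. Also $\beta_N=O(\log N)$. The right side of \eqref{eq:claim} is therefore $O(\sqrt N\log N)$, and in each case it is exceeded with probability greater than $\delta$.

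Part (a) shows that the factor $\kappa/\sigma$ in Theorem~\ref{thm:upper}(i) cannot be dropped. Part (b) shows that the exponent $2/3$ obtained from Theorem~\ref{thm:upper}(ii) is the best possible over kernels with given $c_1,c_2,\kappa$ and logarithmic information gain. In part (c) the kernel is fixed, so even allowing the constants in \eqref{eq:claim} to depend arbitrarily on $k$ does not make it true under \eqref{eq:max}.

\section{Concluding comments}
The cost of moving observations is controlled by a Lipschitz estimate for the information gain. A budget of $O(1/n)$ shared among all points preserves the GP-UCB rate. The same budget for each point preserves sublinear regret, but not that rate.

All our results concern the idealised model of the original analysis. We do not claim that the variational posterior of the implemented method satisfies Assumption~\ref{ass:post}, or that its learned warpings behave like our counterexamples. We also leave open the exact worst-case exponent for a fixed kernel, which for $\cos(s-s')$ lies between $3/5$ and $2/3$.

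\section*{Appendix A.1: Proof of Lemma~\ref{lem:inst}}
We follow \citet{srinivas}. By Assumption~\ref{ass:smooth}, with probability at least $1-\delta/2$ all partial derivatives of $f$ are bounded in absolute value by $u/d$. Divide $\Sset$ into $q^d$ equal cubes, where $q=\lceil un^2/2\rceil\le(un)^2$. On this event, the centre $g_n$ of a cube containing $s^*$ satisfies $f(g_n)\le f(s^*)+u/(2q)\le f(s^*)+n^{-2}$.

By Assumption~\ref{ass:post}, at each centre and at $x_n$, the inequality $|f-\mu_{n-1}|\le\beta_n^{1/2}\sigma_{n-1}$ fails with probability at most $e^{-\beta_n/2}$. These probabilities sum to at most $\sum_n2(un)^{2d}e^{-\beta_n/2}=\sum_n3\delta/(\pi^2n^2)=\delta/2$. So, with probability at least $1-\delta$, for all $n$,
\[
f(x_n)-2\beta_n^{1/2}\sigma_{n-1}(x_n)\le\lcb_n(x_n)\le\lcb_n(g_n)\le f(g_n)\le f(s^*)+n^{-2}.\tag*{$\square$}
\]

\section*{Appendix A.2: Proof of Lemma~\ref{lem:lip}}
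Let $S_{-j}$ be $S$ without its $j$th point, and let $t_j=\sigma_{S_{-j}}(s_j)$. By \eqref{eq:chain}, $I(S)=I(S_{-j})+\psi(t_j)$. Now $t_j$ is $\kappa$-Lipschitz in $s_j$, and $0\le\psi'(t)=t/(\sigma^2+t^2)\le1/(2\sigma)$. Moving the points one at a time proves \eqref{eq:lipsum}.

Since $k$ is $C^1$, so is $I$, and the same identity gives $\|\nabla_{s_j}I\|\le\kappa\psi'(t_j)$. From $v/(1+v)\le\log(1+v)$ we get $\psi'^2\le2\psi/\sigma^2$. Also $t_j\le\sigma_{(s_1,\dots,s_{j-1})}(s_j)$, so $\sum_j\psi(t_j)\le I(S)\le\gamma_m$ by \eqref{eq:chain}. The Cauchy--Schwarz inequality then gives $\sum_j\|\nabla_{s_j}I\|\le(\kappa/\sigma)\sqrt{2m\gamma_m}$ throughout $\Sset^r$. Integrating along the segment from $S$ to $S'$ proves \eqref{eq:lipmax}. \hfill$\square$

\section*{Appendix A.3: Proof of Theorem~\ref{thm:lower}}

\paragraph{Relocation rule}
Many small moves can have the effect of one large move. Suppose that the stored points cut an interval $J$ into pieces of length at most $4/n$, and let $x_n,z_n\in J$. List $x_n$, then the stored points strictly between $x_n$ and $z_n$ in order, then $z_n$. Move each entry except the last to the position of the next. This respects \eqref{eq:max}, and its net effect on the multiset of stored locations is to add $z_n$.

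In each example we arrange in this way that the locations after iteration $n$ are $z_1,\dots,z_n$, in some order. The value held at the site $z_i$ is $y_i=f(z_i)+\epsilon_i$, and $z_n$ is a function of $y_1,\dots,y_{n-1}$. Ordinary GP regression on these data is then the exact posterior given the whole history, so Assumption~\ref{ass:post} holds.

To keep the pieces short we use the \emph{dyadic sequence} of $J$, whose relative positions are $\frac12,\frac14,\frac34,\frac18,\frac38,\dots$. For $i\ge0$, its first $i$ terms cut $J$ into pieces of length at most $2|J|/(i+1)$.

\paragraph{Kernels}
Write $e(t)=(\cos t,\sin t)$. All three processes have the form
\[
f(s)=\sqrt{1-a^2}\,Z_0+a\langle Z,e(\omega s)\rangle,\qquad Z=(Z_1,Z_2),
\]
with $Z_0,Z_1,Z_2$ independent standard normal variables. The pair $(a,\omega)$ is $(1,2\pi N)$ in (a), $(a,1/a)$ in (b) and $(1,1)$ in (c). Since $|f'|\le a\omega\|Z\|$ and $\Pr[\|Z\|>t]=e^{-t^2/2}$, Assumption~\ref{ass:smooth} holds with $c_1=1$ and $c_2=\sqrt2a\omega$. Moreover, \eqref{eq:kappa} holds with $\kappa=a\omega$.

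\paragraph{Parts (a) and (b)}
The function $\lcb_n$ has period $p=2\pi/\omega\le1$, so every query lies in $J=[0,p]$. Let $M=\lfloor pN/2\rfloor$. Take $z_1,\dots,z_M$ from the dyadic sequence of $J$, and $z_n=0$ for $n>M$. Before iteration $n\le N$, the pieces have length at most $2p/\min(n,M+1)\le4/n$, as required. In (a), $M=0$, so only the newest point moves. In (b), $a^2M\le\pi a^3N=\pi/400$. In both cases $a^2M\le1/100$.

With $v=N^{-1}\sum_ne(\omega x_n)$, we have $\|v\|\le1$ and $R_N=aN(\|Z\|+\langle Z,v\rangle)$. On the event
\[
E=\{|Z_1|\le1\le|Z_2|,\ Z_2v_2\ge0\},
\]
it follows that $R_N\ge aN(\|Z\|-|Z_1|)\ge(\sqrt2-1)aN$. This exceeds the lower bounds stated in (a) and (b).

We bound $\Pr[E]$ by the usual change of measure \citep[as in][]{auer}. Let $P$ be the law of $(Z_0,Z,y_1,\dots,y_N)$, and regard $v$ as a fixed function of the $y_i$. Let $Q$ be the law obtained by deleting the term $aZ_2\sin(\omega z_i)$ from each $y_i$. Under $Q$, the variable $Z_2$ is independent of $(Z_1,v)$, so $Q(E)\ge\Pr[|Z_1|\le1]\Pr[Z_2\ge1]>0.108$. The sites are deterministic, so
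\[
\operatorname{KL}(P\|Q)=\frac{a^2}{2}\sum_{i\le N}\sin^2(\omega z_i)\le\frac{a^2M}{2}\le\frac1{200}.
\]
Pinsker's inequality, $|P(E)-Q(E)|\le\sqrt{\operatorname{KL}(P\|Q)/2}$, gives $P(E)>0.058>1/20$.

\paragraph{Part (c)}
We confine the queries to a short interval and send most of them to a single site, which reveals little about the slope of $f$ there. The link between this slope and the regret is familiar from linear bandits on a sphere \citep{rt}.

Let $h=N^{-1/5}$, $n_0=\lceil N^{2/5}\log^2N\rceil$ and $M=\lceil hN\rceil$. Take $z_1,\dots,z_{n_0}$ from the dyadic sequence of $[0,1]$, whose pieces before iteration $n\le n_0$ have length at most $2/n$. Then set $\hat s=x_{n_0+1}$ and $J=[\hat s-h,\hat s+h]\cap[0,1]$. Take the next $M$ sites from the dyadic sequence of $J$, and all later sites equal to $\hat s$. If some query $x_n$ with $n>n_0$ falls outside $J$, abandon this plan and move no points again, so that $z_i=x_i$ for $i\ge n$. Let $B$ be the event that the plan is never abandoned.

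The rule respects \eqref{eq:max}. Indeed, while the plan is in force, the pieces of $J$ before iteration $n=n_0+i+1$ have length at most $2/\max(n_0+1,i+1)\le4/n$ if $i\le M$, and at most $4h/(M+1)\le4/N$ if $i>M$.

Let $E$ now be the event that $Z=-\rho e(s^*)$ for some $\rho\in[1,2]$ and $s^*\in[0,1]$. Its probability is $(e^{-1/2}-e^{-2})/(2\pi)>0.07$. On $E$, the function $f(s)=-\rho\cos(s-s^*)$ is convex on $[0,1]$, and for $s\in[0,1]$,
\begin{equation}\label{eq:growth}
f(s)-f(s^*)\ge\tfrac13(s-s^*)^2,\qquad f(s)-f(s^*)\ge\tfrac14f'(s)^2.
\end{equation}

\emph{The plan is rarely abandoned on $E$.} After $n$ iterations, the posterior of $Z$ is $\nlaw(\hat Z_n,A_n^{-1})$, with $A_n=\mathbb{I}+\sum_{i\le n}e(z_i)e(z_i)^\top$. The first $n_0$ sites contain a uniform grid of $[0,1]$ with at least $n_0/2$ points, and $\int_0^1e(s)e(s)^\top ds$ is positive definite. Hence $A_n\succeq bn_0\mathbb{I}$ for $n\ge n_0$, with an absolute constant $b>0$. A union bound shows that, with probability at least $1-1/N$, $\|\hat Z_n-Z\|^2\le4\log N/(bn_0)$ for all $n_0\le n<N$. In that case the functions
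\[
\lcb_{n+1}(s)-f(s)=\langle\hat Z_n-Z,e(s)\rangle-\beta_{n+1}^{1/2}\|A_n^{-1/2}e(s)\|
\]
have a common Lipschitz constant $\lambda=O(\sqrt{\log N/n_0})=o(h)$. For $n>n_0$, the inequality $\lcb_n(x_n)\le\lcb_n(s^*)$ then gives $f(x_n)-f(s^*)\le\lambda|x_n-s^*|$. On $E$, \eqref{eq:growth} yields $|x_n-s^*|\le3\lambda$, and so $|x_n-\hat s|\le6\lambda<h$ for large $N$. Thus $\Pr[E\setminus B]\le1/N$.

\emph{The slope remains uncertain on $B$.} Let $w=e'(\hat s)$ and $\bar x=N^{-1}\sum_nx_n$. On $B$, for large $N$,
\[
w^\top A_Nw=1+\sum_{i\le N}\sin^2(z_i-\hat s)\le1+n_0+Mh^2\le2n_0.
\]
Both $B$ and $\bar x$ are determined by the data. Given the data, $f'(\bar x)=\langle Z,e'(\bar x)\rangle$ is Gaussian. On $B$, the Cauchy--Schwarz inequality bounds its variance from below:
\[
e'(\bar x)^\top A_N^{-1}e'(\bar x)\ge\frac{\langle e'(\bar x),w\rangle^2}{w^\top A_Nw}\ge\frac{\cos^2(1)}{2n_0}.
\]
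With $\tau=2N^{-1/5}(\log N)^{-3/2}$, it follows that $\Pr[B\cap\{|f'(\bar x)|\le\tau\}]=O(\tau\sqrt{n_0})=o(1)$.

So with probability at least $0.07-o(1)$, the event $E$ occurs and $|f'(\bar x)|>\tau$. Convexity and \eqref{eq:growth} then give
\[
R_N\ge N\big(f(\bar x)-f(s^*)\big)\ge N\tau^2/4=N^{3/5}/\log^3N.\tag*{$\square$}
\]

\end{document}
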